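# A STOCHASTIC QUASIGRADIENT ALGORITHM WITH THE LOCALLY BEST METRIC: FALSE LIMITS AND WORST-CASE RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uryas'ev derived a variable metric algorithm from the principle that the best matrix minimizes the expected objective at the next point. We study what happens when this matrix is actually used, or when $k$ matrices are fixed in advance to minimize the expected objective $k$ steps ahead. The objective is convex and Lipschitz with bounded level sets, and the noise is nondegenerate and sub-Gaussian, of level $\sigma$. For *every* piecewise linear objective that is not constant on an edge, the algorithm acts as a randomized rounding procedure when $k/\sigma^2$ is small. Started in a bounded cell of linearity, it converges with high probability to a vertex of that cell, and the mean of the limit is close to the starting point. When $k/\sigma^2$ is large, it finds the minimum. For objectives with a Lipschitz gradient, the worst-case number of steps to accuracy $\varepsilon$ has exact order $\varepsilon^{-3}$ for all $k$ up to order $\varepsilon^{-2}/\ln^3(1/\varepsilon)$.

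## 1. Introduction

Variable metric algorithms for stochastic optimization multiply a stochastic quasigradient (an unbiased estimate of a subgradient) by a matrix. Uryas'ev [10] judges this matrix by the expected objective at the next point, and calls a minimizer of that criterion the best matrix. Since the minimizer is expensive, he substitutes an updating rule and proves convergence for nonsmooth convex functions. The same criterion underlies present-day hypergradient methods [2,3,14]. We ask whether the best matrix itself would solve the problem.

The closest results concern quadratic functions. Schaul et al. [9] computed the greedy stepsize for a noisy quadratic. Wu et al. [12] proved that the greedy schedule is optimal for univariate and spherical quadratics, and showed numerically that it is far too cautious for ill-conditioned ones. They named this effect *short-horizon bias* and suggested that a good enough preconditioner could remove it. The recent theory of learned matrix stepsizes [14] treats smooth functions, with variance reduction or with noise that is small relative to the gradient. Its counterexample concerns a criterion evaluated on the sample used for the step, whereas our criterion is exact. Convergence to a nonoptimal kink is known for steepest descent [11] and BFGS [13] on specially constructed deterministic problems. The failure found here is caused by noise: with exact subgradients, the best matrix reaches a minimum in one step.

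We show that short-horizon bias survives optimization over all matrices, and we measure it. Throughout, the function and the noise satisfy conditions A1 and A2 of section 3. Theorem 1 locates the possible limit points. Theorem 2 treats piecewise linear functions that are not constant on an edge. It shows that a horizon $k$ of the order of the noise variance separates convergence to the minimum from rounding to a random vertex. Theorem 3 treats smooth functions. There the best matrix needs order $\varepsilon^{-3}$ steps in the worst case, on problems which ordinary averaged stochastic approximation solves in order $\varepsilon^{-2}$ steps. We know of no earlier result of these kinds for this criterion.

## 2. Basic idea

Consider the problem

$$f(x)\to\min_{x\in\mathbb R^n},\tag{1}$$

with convex $f$, optimal value $f^*$ and optimal set $X^*$. Let $\xi^s$ be a stochastic quasigradient at $x^s$. With the stepsize absorbed into the matrix, the rule in formulas (3)–(5) of [10] reads

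$$x^{s+1}=x^s-H^s\xi^s,\qquad H^s\in\arg\min_H E\big(f(x^s-H\xi^s)\mid x^s\big).\tag{2}$$

On quadratics this rule works very well. Let $f(x)=\langle x,Ax\rangle/2$ with $A\succeq\mu I$, $\mu>0$, and let the noise have covariance $\sigma^2I$. With $g=Ax$, least squares gives the best matrix $xg^{\mathrm T}/(\sigma^2+\|g\|^2)$ and the expected next value $f(x)/(1+\|g\|^2/\sigma^2)$. Since $\|g\|^2\ge2\mu f(x)$, Jensen's inequality yields $Ef(x^s)\le\sigma^2/(2\mu s)$, whatever the dimension and the largest eigenvalue.

Now take $f(x)=\max\{-x,\,x,\,3x-2\}$ on the line, with equally likely noise values $\pm\sigma$, $\sigma>4$, and with subgradient $2$ at $x=1$. From $x\in(0,1)$ the two possible outcomes are $x-H(1\pm\sigma)$. The criterion equals $x-H$ until one outcome reaches an end of $[0,1]$, and it increases afterwards. The best $H$ therefore places one outcome exactly on a kink. At the nonoptimal kink $x=1$, the criterion has right derivative $\sigma-4>0$ at $H=0$, and negative $H$ also increases it. So the algorithm stays there forever.

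This is the *bold play* of a gambler [4]. The expected gain is proportional to the stake, so the stake is made as large as the interval allows. The noise then decides the outcome before the drift can accumulate. We shall see that in $\mathbb R^n$ the iterates form a near-martingale which ends at a vertex, much like the random walks designed for rounding in [6].

The algorithm of [10] behaves differently because it keeps one vector $\xi^s$ throughout a cycle of updates $H\leftarrow H+\lambda\xi'\xi^{s\mathrm T}$. Each update moves the trial point $x^s-H\xi^s$ by $-\lambda\|\xi^s\|^2\xi'$ (formula (25) of [10]), which is an ordinary quasigradient step. The matrix is thus fitted to the sample and not to the expectation in (2). Corollary 1 shows that an inner cycle which accurately minimizes the expectation inherits the failure.

## 3. Formal description of the algorithm and its limit points

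We assume the following conditions.

**A1** The function $f$ is convex, has Lipschitz constant $G$, and has bounded level sets.

**A2** A quasigradient drawn at $x$ equals $g(x)+\eta$, where $g(x)\in\partial f(x)$. Given the past, the law of $\eta$ depends only on $x$; both $g$ and this law are measurable in $x$. For some $\sigma>0$, $K\ge1$ and all $u\in\mathbb R^n$,

$$E\langle u,\eta\rangle^2\ge\sigma^2\|u\|^2,\qquad E\exp\langle u,\eta\rangle\le\exp(K^2\sigma^2\|u\|^2/2).$$

The last inequality implies $E\eta=0$ and $E\langle u,\eta\rangle^2\le K^2\sigma^2\|u\|^2$. Noise with independent $N(0,\sigma^2)$ or symmetric $\pm\sigma$ coordinates has $K=1$.

Fix a horizon $k\ge1$. A *plan* is a tuple $H=(H_0,\dots,H_{k-1})$ of $n\times n$ matrices, fixed before it is executed. Executing it from $x$ gives

$$y_0=x,\qquad y_{j+1}=y_j-H_j\xi_j,\tag{3}$$

where $\xi_j=g(y_j)+\eta_j$ is drawn at $y_j$. Define the criterion and the best possible gain by

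$$\Phi_x(H)=Ef(y_k),\qquad \Gamma(x)=f(x)-\inf_H\Phi_x(H)\ge0 .$$

**ALGORITHM 1**

**Step 1** Fix $x^0$ and set $s=0$.

**Step 2** Choose measurably a plan $H^s$ and a tolerance $e_s\ge0$ such that

$$\gamma_s\overset{\rm def}{=}f(x^s)-\Phi_{x^s}(H^s)\ge\tfrac12\Gamma(x^s)-e_s.\tag{4}$$

**Step 3** Execute $H^s$ from $x^s$ with new quasigradients, and set $x^{s+1}=y_k$.

**Step 4** Increase $s$ by one and go to step 2.

Exact minimization satisfies (4) with $e_s=0$, and for $k=1$ it is rule (2). We write $E_s$ for expectation conditional on everything preceding step 3 of iteration $s$. The signal-to-noise ratio of $k$ steps is

$$\theta=G\sqrt k/\sigma .$$

Let $X^{a}=\{x:0\in\operatorname{aff}\partial f(x)\}$, where aff denotes the affine hull. Xie [13] calls these points *affine-critical* and identifies them as the obstruction in his analysis of BFGS. The direction used in part (a) below also appears there.

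**THEOREM 1**

*Let A1 and A2 hold.*

*(a) If $\sum_s Ee_s<\infty$, then almost surely $f(x^s)$ converges and every accumulation point of $\{x^s\}$ lies in $X^a$. In particular, if $f$ is differentiable, then $f(x^s)\to f^*$ a.s.*

*(b) If $x\in X^a$, then $\Gamma(x)=0$ whenever $\theta$ is below a positive threshold depending only on $\partial f(x)$, $G$ and $K$.*

*Proof*

(a) We use the following case of the Robbins–Siegmund theorem [8]. If nonnegative adapted sequences satisfy $E_sZ_{s+1}\le Z_s-\alpha_s+\beta_s$ and $\sum\beta_s<\infty$ a.s., then $Z_s$ converges and $\sum\alpha_s<\infty$ a.s. Take $Z_s=f(x^s)-f^*$, $\alpha_s=\gamma_s+e_s$ and $\beta_s=e_s$. Then $f(x^s)$ converges, so $\{x^s\}$ is bounded, and $\Gamma(x^s)\to0$ by (4). It suffices to bound $\Gamma$ away from zero near each $\bar x\notin X^a$.

Let $ad$, with $a>0$ and $\|d\|=1$, be the point of $\operatorname{aff}\partial f(\bar x)$ nearest to the origin. Then $\langle d,g\rangle=a$ for all $g\in\partial f(\bar x)$. Put $B=G+K\sigma$ and $\beta=a^2/(4B)$. By upper semicontinuity of $\partial f$, there is $\ell>0$ such that $|\langle d,g\rangle-a|\le\beta$ for all subgradients at points within $2\ell$ of $\bar x$. For $\|x-\bar x\|\le\ell$ and all real $u$, it follows that

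$$f(x+ud)\le f(x)+au+\beta|u|+2Gu^2/\ell ;$$

for $|u|>\ell$ this uses only the Lipschitz condition. The plan $(tdd^{\mathrm T},0,\dots,0)$ gives $u=-t\langle d,\xi_0\rangle$, with $Eu\le-t(a-\beta)$ and $Eu^2\le t^2B^2$. Hence

$$\Gamma(x)\ge ta^2/2-2Gt^2B^2/\ell ,$$

which is positive for a small $t$ independent of $x$.

(b) We need the following estimates, which are also used in the later sections. Matrix norms are Frobenius norms.

**LEMMA 1**

*For a plan executed from $x$, put*

$$D=y_k-x,\qquad\gamma=f(x)-\Phi_x(H),\qquad r=\sigma\Big(\sum_j\|H_j\|^2\Big)^{1/2}.$$

*Then*

$$\|ED\|\le\theta r,\qquad\gamma\le G\theta r.\tag{5}$$

*If $\theta\le1/(8K^2)$, then also*

$$E\|D\|\ge r/(8K^2),\qquad E\|D\|^2\le4K^2r^2.\tag{6}$$

*For a fixed matrix $Q$, the bounds on $D$ hold for $QD$, with $r$ computed from the matrices $QH_j$.*

*Proof*

Write $D=-\sum H_jg(y_j)-Y$, where $Y=\sum H_j\eta_j$. The first sum has norm at most $G\sum\|H_j\|\le\theta r$, and $EY=0$. Since $\gamma\le-\langle g(x),ED\rangle$ by convexity, (5) follows.

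Orthogonality of martingale differences gives $r^2\le E\|Y\|^2\le K^2r^2$. Let $r_i^2$ be the contribution of the $i$th rows of the matrices to $r^2$. Successive conditioning in A2 gives $P(|Y_i|\ge u)\le2\exp(-u^2/(2K^2r_i^2))$, and so $EY_i^4\le16K^4r_i^4$. By Minkowski's inequality, $(E\|Y\|^4)^{1/2}\le4K^2r^2$. By Hölder's inequality,

$$E\|Y\|\ge\frac{(E\|Y\|^2)^{3/2}}{(E\|Y\|^4)^{1/2}}\ge\frac r{4K^2}.$$

This proves (6). The same argument applies to $QD=-\sum QH_j\xi_j$. □

If $x\in X^a$, then $\operatorname{aff}\partial f(x)$ is a linear subspace. Let $Q$ be the orthogonal projector onto it. The set $\partial f(x)$ contains a ball of this subspace with some center $p$ and radius $\beta>0$, so

$$f(x+D)\ge f(x)+\langle p,QD\rangle+\beta\|QD\| .$$

By lemma 1, every plan has $\Phi_x(H)\ge f(x)$ once $\theta\le\min\{1,\beta/G\}/(8K^2)$. □

## 4. Convergence for piecewise linear functions

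In this section

$$f(x)=\max_{1\le i\le m}(\langle a_i,x\rangle+b_i),\qquad G=\max_i\|a_i\| .$$

Define the slacks $N_i(x)=f(x)-\langle a_i,x\rangle-b_i\ge0$. A *cell* is a nonempty set $\{x:N_i(x)=0,\ i\in I\}$ with $I\ne\varnothing$. Cells are polyhedra on which $f$ is affine, and their faces are again cells. Cells of dimension zero and one are called *vertices* and *edges*.

We call $f$ *generic* if it is not constant on any edge. For any piecewise linear $f$, the function $f+\langle q,\cdot\rangle$ is generic for all $q$ outside finitely many hyperplanes. Put

$$\mathcal E=E\sum_{s=0}^\infty(e_s+\sqrt{e_s}),$$

so that $\mathcal E=0$ for exact minimization.

**THEOREM 2**

*Let $f$ be piecewise linear and generic, and let A1 and A2 hold. There are positive constants $\theta_0,\theta_1,c,C$, depending only on $f$ and $K$, with the following properties. If $\theta\le\theta_0$ and $\mathcal E\le\theta$, then:*

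*(a) From any $x^0$, the sequence $x^s$ converges a.s. to a vertex $x^\infty$.*

*(b) If $x^0$ lies in a bounded cell $F$, then*

$$P(x^\infty\notin F)+\|Ex^\infty-x^0\|+|Ef(x^\infty)-f(x^0)|\le C\theta\sqrt{\ln(1/\theta)} .\tag{7}$$

*(c) For every vertex $v$, optimal or not,*

$$P(x^\infty\ne v)\le C\big(\|x^0-v\|^{1/2}+\mathcal E/\sqrt\theta\big).$$

*If instead $\theta\ge\theta_1$ and $\mathcal E<\infty$, then:*

*(d) $E_sf(x^{s+1})-f^*\le(1-c)(f(x^s)-f^*)+e_s$, and $x^s$ converges a.s. to the unique minimizer.*

For example, consider a linear program on the simplex with noisy costs of mean $q$, written with a sufficiently large penalty $b$:

$$f(x)=\langle q,x\rangle+b\max\Big\{0,-x_1,\dots,-x_n,\sum_ix_i-1\Big\}.$$

Suppose that $0,q_1,\dots,q_n$ are distinct and that $x^0$ lies in the simplex. By (7), the algorithm ends at the $i$th unit vector with probability $x^0_i+o(1)$ as $\theta\to0$. The limiting probabilities do not depend on the costs, although the algorithm runs for infinitely many steps.

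*Proof*

Below, $c$ and $C$ denote positive constants depending only on $f$ and $K$, which may change from line to line. For $\theta<1$ put $\kappa=(\ln(1/\theta))^{-1/2}$.

We shall compare the chosen plan with a *line plan*, in which every $H_j$ equals $tdd^{\mathrm T}$ for some $t>0$ and unit vector $d$. For this plan, $r=t\sigma\sqrt k$, $tkG=\theta r$, and $y_j=x+u_jd$, where

$$u_j=-t\sum_{i<j}\langle d,g(y_i)\rangle-\zeta_j,\qquad\zeta_j=t\sum_{i<j}\langle d,\eta_i\rangle .\tag{8}$$

Let $\zeta^*=\max_{j\le k}|\zeta_j|$. Condition A2 and Doob's inequalities give

$$E(\zeta^*)^2\le4K^2r^2,\qquad P(\zeta^*\ge u)\le2\exp(-u^2/(2K^2r^2)).\tag{9}$$

The next lemma holds for every function satisfying A1.

**LEMMA 2**

*Suppose that $f(x+ud)=f(x)+au$ for $|u|\le\ell$, where $\|d\|=1$, $\ell>0$ and $a\ne0$. If $\theta\le a^2/(24KG^2)$, then*

$$\Gamma(x)\ge\frac{a^2}{12KG}\,\theta\kappa\ell .$$

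*Proof*

Take the line plan with $r=\kappa\ell/(6K)$. Then $tkG\le\ell/2$. Consider

$$Z=f(y_k)-f(x)+a^2tk+a\zeta_k .$$

If $\zeta^*<\ell/2$, then all $|u_j|<\ell$. In this case $\langle d,g(y_j)\rangle=a$ for all $j$, and $Z=0$. Otherwise $Z\le2G(tkG+\zeta^*)\le4G\zeta^*$. By (9), the second case has probability at most $2\theta^{9/2}$, so the Cauchy–Schwarz inequality gives $EZ\le12KGr\theta^2$. Since $E\zeta_k=0$,

$$\Gamma(x)\ge a^2tk-EZ\ge\theta r\,(a^2/G-12KG\theta)\ge\theta ra^2/(2G).\qquad\square$$

Let $\delta(x)$ be the distance from $x$ to the set of vertices, and let $I(v)=\{i:N_i(v)=0\}$.

**LEMMA 3**

*For every vertex $v$ and all $z\in\mathbb R$, $u\in\mathbb R^n$,*

$$\sum_{i\in I(v)}|z-\langle a_i,u\rangle|\ge c\|u\|.\tag{10}$$

*Moreover, there is $c_1>0$ such that, for all sufficiently small $\theta$ and all $x$,*

$$\Gamma(x)\ge4c_1\theta\kappa\,\delta(x).\tag{11}$$

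*Proof*

If the left side of (10) vanished with $u\ne0$, then $v+tu$ would belong to the cell $\{v\}$ for small $t$, which is impossible. So the left side is a norm of $(z,u)$, and (10) follows.

By lemma 2, inequality (11) follows if each nonvertex $x$ is the midpoint of a segment of length at least $c\delta(x)$ on which $f$ is affine with absolute slope at least $c$. Let $F$ be a cell containing $x$. Bounded level sets imply $f(y)\ge c\|y\|-C$, so $F$ contains no line. Therefore

$$x=\sum_j\lambda_jv_j+h,$$

where the $v_j$ are the vertices of $F$, the weights $\lambda_1\ge\lambda_2\ge\dots\ge0$ sum to one, and $h$ is in the recession cone of $F$.

If $\|h\|\ge\delta(x)/2$, take the segment $[x-h,x+h]\subset F$. The growth bound on $f$ shows that its slope is at least $c$.

Otherwise $\|\sum_j\lambda_j(v_j-v_1)\|\ge\delta(x)/2$, so $\lambda_2\ge c\delta(x)$. The point $p=(v_1+v_2)/2$ lies in the relative interior of a face of $F$ of positive dimension. This face has an edge, with unit direction $d$, and $p\pm c'd\in F$ for some $c'>0$. In the representation of $x$ we may give $p$ the weight $2\lambda_2$, so $x\pm2\lambda_2c'd\in F$. The slope along $d$ is nonzero because $f$ is generic. There are only finitely many triples $(F,v_1,v_2)$, so the constants are uniform. □

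Taking $u=y-v$ and $z=f(y)-f(v)$ in (10), and using the Lipschitz condition, we obtain

$$c\|y-v\|\le\sum_{i\in I(v)}N_i(y)\le C\|y-v\|\quad\text{for all }y.\tag{12}$$

For an index set $J$, define the Lyapunov function

$$W_J(x)=\sum_{i\in J}\sqrt{N_i(x)} .$$

The square root turns fluctuation into decrease, as in Kakutani's theorem on product measures [5].

**LEMMA 4**

*Let $\theta$ be sufficiently small, let $v$ be a vertex nearest to $x$, and let $\delta=\delta(x)$ and $e\ge0$. Every plan with $\gamma\ge-e$ satisfies*

$$r\le C(\delta+e).\tag{13}$$

*If $\gamma\ge\Gamma(x)/2-e$ and $J\supset I(v)$, then*

$$EW_J(x+D)\le W_J(x)-c\kappa^2\sqrt\delta-\frac{c\kappa r}{\sqrt{1+\delta}}+\frac{C(e+\sqrt e)}{\sqrt\theta}.\tag{14}$$

*Proof*

Put $Y_i=N_i(x+D)$ and $\mu_i=EY_i$. By (5),

$$\mu_i=N_i(x)-\gamma-\langle a_i,ED\rangle\le N_i(x)-\gamma+G\theta r.\tag{15}$$

Summing over $I(v)$ and using (6) and (12) gives

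$$r/(8K^2)-\delta\le E\|x+D-v\|\le C(\delta+e+\theta r).$$

For small $\theta$ this proves (13). To prove (14), we distinguish two cases.

*Case 1: $e<c_1\theta\kappa\delta$.* By (11), $\gamma\ge c_1\theta\kappa\delta>0$. Together with (5) and (13), this shows that the play is bold:

$$c\kappa\delta\le r\le C\delta.\tag{16}$$

For a random variable $Y\ge0$ with mean $\mu$, the Cauchy–Schwarz inequality gives

$$(E|Y-\mu|)^2\le E(\sqrt Y-\sqrt\mu)^2\,E(\sqrt Y+\sqrt\mu)^2\le8\mu^{3/2}(\sqrt\mu-E\sqrt Y).\tag{17}$$

We have $Y_i-\mu_i=Z-\langle a_i,D-ED\rangle$, where $Z=f(x+D)-Ef(x+D)$. By (10), (5) and (6),

$$\sum_{i\in I(v)}E|Y_i-\mu_i|\ge cE\|D-ED\|\ge cr .$$

So some $i\in I(v)$ has $E|Y_i-\mu_i|\ge cr$. For this index, $\mu_i\le C\delta$ by (12), (15) and (16). Apply (17) to it and Jensen's inequality to the other indices. With (15), we obtain

$$EW_J(x+D)\le W_J(x)+m\sqrt{G\theta r}-cr^2\delta^{-3/2}.$$

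By (16), the ratio of $m\sqrt{G\theta r}$ to $r^2\delta^{-3/2}$ is at most $C(\theta\kappa^{-3})^{1/2}$, which tends to zero with $\theta$. The middle term can therefore be absorbed. Again by (16), $r^2\delta^{-3/2}$ is at least $c\kappa r/\sqrt\delta$ and at least $c\kappa^2\sqrt\delta$. This gives (14).

*Case 2: $e\ge c_1\theta\kappa\delta$.* By (13), $\theta r\le Ce/\kappa$. Jensen's inequality and (15) give

$$EW_J(x+D)\le W_J(x)+C\sqrt{e/\kappa}.$$

Furthermore,

$$\kappa^2\sqrt\delta+\frac{\kappa r}{\sqrt{1+\delta}}\le C\kappa(\sqrt\delta+e)\le C\big(\sqrt{\kappa e/\theta}+e\big).$$

Since $\theta\le\kappa\le1$, inequality (14) follows. □

We now prove the four assertions. Let $r_s$ be the value of $r$ for $H^s$, and put $D_s=x^{s+1}-x^s$ and $\delta_s=\delta(x^s)$.

(a) Take $J=\{1,\dots,m\}$ and sum (14) over the iterations. Since $\mathcal E\le\theta$,

$$\kappa^2E\sum_s\sqrt{\delta_s}+\kappa E\sum_s\frac{r_s}{\sqrt{1+\delta_s}}\le C(W_J(x^0)+1).\tag{18}$$

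Hence $\delta_s\to0$ a.s. By (6), $E_s\|D_s\|\le2Kr_s$, so $\sum_s\|D_s\|/\sqrt{1+\delta_s}$ is also finite a.s. The sequence therefore has finite length, and its limit is a vertex.

(b) Write $F=\{N=0\}$, where $N=\sum_{i\in I}N_i$. The function $N$ is convex and nonnegative with a bounded zero set, so $\|y\|\le C(1+N(y))$. Choose $\nu>0$ smaller than the value of $N$ at every vertex outside $F$. Let $\tau$ be the first $s$ with $N(x^s)\ge\nu$. If $\tau=\infty$, then $x^\infty\in F$.

For $s<\tau$ we have $\delta_s\le C$, and also $W_J(x^0)\le C$. Thus (18) gives

$$A\overset{\rm def}{=}E\sum_{s<\tau}r_s\le C/\kappa .$$

Consequently $x^{\min(s,\tau)}$ converges a.s. and in $L^1$ to a point $z$. By (5) and (15),

$$\|Ez-x^0\|\le\theta A\le C\theta/\kappa,\qquad EN(z)\le m(G\theta A+\mathcal E)\le C\theta/\kappa .$$

It follows that $P(x^\infty\notin F)\le P(\tau<\infty)\le EN(z)/\nu\le C\theta/\kappa$.

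If $\tau=\infty$, then $z=x^\infty$. If $\tau<\infty$, then $\|x^\infty-z\|\le C(1+N(z))\le CN(z)$. Hence $\|Ex^\infty-x^0\|\le C\theta/\kappa$. Finally, for $i\in I$,

$$f(x^\infty)-f(x^0)=\langle a_i,x^\infty-x^0\rangle+N_i(x^\infty),$$

and the last term is bounded and vanishes when $x^\infty\in F$. This proves (7).

(c) Choose $b>0$ so that $v$ is the nearest vertex throughout the closed ball of radius $b$ about $v$. Apply (14) with $J=I(v)$ until the first exit from this ball. By (12), the stopped values of $W_J$ have expectation at most $C(\|x^0-v\|^{1/2}+\mathcal E/\sqrt\theta)$, whereas $W_J\ge c\sqrt b$ outside the ball. Markov's inequality bounds the exit probability as required. If there is no exit, then $x^\infty=v$ by (a).

(d) The set $X^*$ is a bounded cell containing no edge, so it is a single point $x^*$. Since $f$ is piecewise linear, $f(y)-f^*\ge\alpha\|y-x^*\|$ for some $\alpha\in(0,G]$.

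For $x\ne x^*$, put $\rho=\|x-x^*\|$ and take the line plan with $d=(x-x^*)/\rho$ and $tkG=\rho/2$. On the open ray from $x^*$ through $x$, all subgradients satisfy $\alpha\le\langle d,g\rangle\le G$. If $\zeta^*<\rho/2$, then all $y_j$ lie on this ray. In that case (8) gives $y_k=x-(b+\zeta_k)d$ with $\alpha\rho/(2G)\le b\le\rho/2$, and so

$$f(y_k)-f(x)\le-\alpha^2\rho/(2G)+G\zeta^* .$$

If $\zeta^*\ge\rho/2$, then $f(y_k)-f(x)\le2G\zeta^*$ and $\alpha^2\rho/(2G)\le G\zeta^*$. In both cases, $f(y_k)-f(x)\le-\alpha^2\rho/(2G)+3G\zeta^*$.

By (9), $E\zeta^*\le K\rho/\theta$. For $\theta\ge12KG^2/\alpha^2$ we conclude that

$$\Gamma(x)\ge\frac{\alpha^2\rho}{4G}\ge\frac{\alpha^2}{4G^2}(f(x)-f^*).$$

With (4), this is the stated contraction. Convergence follows from the Robbins–Siegmund theorem. □

The order in (7) is correct up to a logarithmic factor. Indeed, if $\mathcal E=0$, then Fatou's lemma and (11) give $f(x^0)-Ef(x^\infty)\ge\gamma_0\ge2c_1\theta\kappa\delta(x^0)$. The theorem fixes the order of the critical horizon, but it does not decide the range $\theta_0<\theta<\theta_1$.

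The tolerances in (4) let us apply theorem 2 to an algorithm that uses only quasigradients. We need the standard estimate for the projected stochastic subgradient method [7]. Suppose that it starts within distance $b$ of a minimizer of a convex function on a closed convex set, and that the quasigradients have second moments at most $M^2$. With stepsize $b/(M\sqrt i)$, the average of the first $i$ points has expected error at most

$$bM/\sqrt i.\tag{19}$$

Let $k=1$, $M=G^2+nK^2\sigma^2$ and $B_s=C_0(1+\|x^s\|)/\sigma$. Let $\Pi_s$ be the projection onto the ball $\|H\|\le B_s$. In step 2, start from any matrix $H_0^s$ in this ball and compute

$$H^s_{i+1}=\Pi_s\big(H_i^s+\lambda_s\xi_i'\xi_i^{\mathrm T}\big),\qquad H^s=\frac1{i(s)}\sum_{i<i(s)}H_i^s .\tag{20}$$

Here $\xi_i$ is a new quasigradient at $x^s$, $\xi'_i$ is a quasigradient at $x^s-H_i^s\xi_i$, and $\lambda_s=2B_s/(M\sqrt{i(s)})$. This is the matrix update of [10], with the first quasigradient redrawn each time and with projection and averaging added.

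**COROLLARY 1**

*Let the hypotheses of theorem 2 hold with $k=1$ and $\theta\le\theta_0$. Suppose that $C_0$ is sufficiently large, depending on $f$ and $K$, and that*

$$2B_sM/\sqrt{i(s)}\le\theta^2/(36(s+1)^3).$$

*Then assertions (a)–(c) hold for algorithm 1 with the matrices (20).*

*Proof*

The function $\Phi_{x^s}$ is convex. The matrix $-\xi_i'\xi_i^{\mathrm T}$ is a stochastic quasigradient of it, with second moment at most $M^2$. By (13), the ball contains every matrix with nonnegative gain, and hence a global minimizer. Inequality (4) holds with $e_s=\Phi_{x^s}(H^s)-\min\Phi_{x^s}$. By (19), $Ee_s\le\theta^2/(36(s+1)^3)$. Jensen's inequality now gives $\mathcal E\le\theta$. □

## 5. Rate of convergence for smooth functions

By theorem 1, smoothness removes the false limits. A smoothed kink can still hold the algorithm for a long time. In this section $e_s=0$, and we count the executed steps

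$$T_\varepsilon=k\min\{s:f(x^s)-f^*\le\varepsilon\}.$$

The work of finding the plans is not counted. We add one condition.

**A3** The gradient of $f$ has Lipschitz constant $L$, and $\operatorname{dist}(x,X^*)\le R$ whenever $f(x)\le f(x^0)$.

**THEOREM 3**

*(a) Under A1–A3, in any dimension,*

$$ET_\varepsilon\le\frac{64K^2\sigma^2LR^4}{\varepsilon^3}+\frac{96kLR^2}{\varepsilon}.$$

*(b) There is $c_0>0$, depending only on $K$, with the following property. Suppose that*

$$\varepsilon\le c_0LR^2,\qquad k\le\frac{c_0\sigma^2R^2}{\varepsilon^2\ln^3(LR^2/\varepsilon)}.\tag{21}$$

*Then there is a function on $\mathbb R$, depending only on $L,R,\varepsilon$ and satisfying A1 and A3 with $x^0=0$, such that for every noise satisfying A2 and every choice of plans in algorithm 1,*

$$P\big(T_\varepsilon\ge c_0\sigma^2LR^4/\varepsilon^3\big)\ge1/2 .$$

Thus, in the range (21), the worst-case value of $ET_\varepsilon$ has exact order $\sigma^2LR^4/\varepsilon^3$, independently of $k$. Part (a) is a descent estimate of the usual kind, and its exponent is familiar from the last-iterate upper bound in [1]. The main assertion is (b).

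*Proof*

(a) Let $a=\|\nabla f(x)\|>0$ and $b=a+K\sigma/\sqrt k$. Take the line plan with $d=\nabla f(x)/a$ and

$$h\overset{\rm def}{=}tk=\frac{a^2}{6Lb^2}\le\frac1{6L}.$$

Put $U=\max_{j\le k}(Eu_j^2)^{1/2}$. Since $|\langle d,\nabla f(y_j)\rangle-a|\le L|u_j|$, formula (8) gives $U\le hb+hLU$ and $Eu_k\le-ha+hLU$. Hence $U\le4hb/3$, and

$$Ef(y_k)-f(x)\le aEu_k+\frac L2U^2\le-ha^2+3Lh^2b^2=-\frac{a^4}{12Lb^2}.\tag{22}$$

Let $\Delta_s=f(x^s)-f^*$; we may assume $\Delta_0>\varepsilon$. Condition A3 and convexity along the segment from $x^s$ to its projection on $X^*$ give $\|\nabla f(x^s)\|\ge\min\{\Delta_s,\Delta_0\}/R$. Let $\bar u$ be the projection of $u$ onto $[\varepsilon,\Delta_0]$, and define

$$\Psi(\Delta)=48L\int_0^\Delta\Big(\frac{R^2}{\bar u^2}+\frac{K^2\sigma^2R^4}{k\bar u^4}\Big)\,du .$$

By (4) and (22), $\Psi'(\Delta_s)\gamma_s\ge1$ whenever $\Delta_s>\varepsilon$. Since $\Psi$ is concave, $E_s\Psi(\Delta_{s+1})\le\Psi(\Delta_s)-1$ at these iterations. Optional stopping gives $ET_\varepsilon\le k\Psi(\Delta_0)$, and estimating the integral proves (a).

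(b) Here $c$ and $C$ depend only on $K$. Put

$$\ell=R/2,\qquad a=4\varepsilon/\ell,\qquad w=a/L .$$

For small $c_0$ we have $w\le\ell/8$. Let $f'$ be continuous, with

$$f'=-a\ \text{ on }(-\infty,-\ell-w],\qquad f'=a\ \text{ on }[-\ell+w,-w],\qquad f'=3a\ \text{ on }[w,\infty),$$

and linear, with slope $L$, on the two remaining intervals. Normalize $f$ by $f(0)=aw/2$. Then $f(x)=ax$ on $[-\ell+w,-w]$ and $f(x)=3ax$ on $[w,\infty)$.

The minimizer is $-\ell$, and $\{f\le f(0)\}=[-2\ell-w/2,0]$. So A1 and A3 hold, with $G=3a$. For $|x|<\ell/2$ we have $f(x)-f^*>a(\ell-w)/2>\varepsilon$. Therefore $T_\varepsilon\ge k\tau$, where $\tau$ is the first $s$ with $|x^s|\ge\ell/2$.

Let $\Lambda=\ln(1+\ell/w)\le\ln(LR^2/\varepsilon)$. Since $\theta=24\varepsilon\sqrt k/(\sigma R)$, condition (21) gives $\theta\le24\sqrt{c_0}\,\Lambda^{-3/2}$. Also $\theta/\kappa\le\theta^{2/3}$ for $\theta<1$. By decreasing $c_0$, we can therefore make both $\theta$ and $\theta\Lambda/\kappa$ as small as we wish.

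Define $N(y)=f(y)/a-2y$. By convexity, $f(y)\ge\max\{ay,3ay\}$, so $N(y)\ge|y|$ everywhere. For $|y|<\ell/2$ we also have $N(y)\le|y|+w$. Let $\chi$ be the even convex $C^1$ function with $\chi(0)=0$ and

$$\chi''(y)=\frac w{(w+|y|)^2}+\frac{\mathbf 1\{|y|\le\ell\}}{\Lambda(w+|y|)} .$$

Then $|\chi'|\le2$. The function $W=3N-\chi$ satisfies $W(y)\ge|y|$ and $W(0)=3w/2$.

**LEMMA 5**

*If $|x|<\ell/2$ and $\gamma\ge\Gamma(x)/2$, then $EW(x+D)\le W(x)+C\theta^2w$.*

*Proof*

Put $z=w+|x|$. Since $\gamma\ge0$, inequality (5) gives

$$EN(x+D)\le N(x)+2\theta r.\tag{23}$$

By (6), it follows that $r/(8K^2)-|x|\le z+2\theta r$, and so $r\le Cz$.

If $|y-x|\le z/2$, then $|y|\le\ell$ and $\chi''(y)\ge\frac49\chi''(x)$. Hence

$$\chi(x+D)\ge\chi(x)+\chi'(x)D+\tfrac29\chi''(x)\min\{|D|,z/2\}^2 .$$

By (6) and the Paley–Zygmund inequality, $P(|D|\ge r/(16K^2))\ge c$. As $r\le Cz$, this gives $E\min\{|D|,z/2\}^2\ge cr^2$. Together with (5) and (23), we obtain

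$$EW(x+D)-W(x)\le8\theta r-cr^2\Big(\frac w{z^2}+\frac1{\Lambda z}\Big).\tag{24}$$

If $|x|<2w$, the right side is at most $8\theta r-cr^2/(9w)\le C\theta^2w$.

If $|x|\ge2w$, then $f$ is affine on the interval with center $x$ and half-length $|x|/2$, with slope at least $G/3$. Lemma 2 and (5) give $r\ge c\kappa z$. The right side of (24) is then at most $r(8\theta-c\kappa/\Lambda)\le0$. □

Let $C$ be the constant of lemma 5. For every integer $s\ge0$,

$$\frac\ell2P(\tau\le s)\le EW(x^{\min(s,\tau)})\le\frac{3w}2+C\theta^2ws .$$

Take $s=\lfloor\ell/(16C\theta^2w)\rfloor$. Then $P(\tau\le s)\le3/8+1/8$. Thus, with probability at least $1/2$,

$$T_\varepsilon\ge\frac{k\ell}{16C\theta^2w}=\frac{\sigma^2L\ell}{144Ca^3}\ge\frac{c_0\sigma^2LR^4}{\varepsilon^3},$$

after decreasing $c_0$ once more. □

The function in part (b) has $G=24\varepsilon/R$. By (19), a constant scalar stepsize with averaging reaches expected error $\varepsilon$ on it in $\lceil576+K^2\sigma^2R^2/\varepsilon^2\rceil$ steps. The locally best metric is slower by a factor of order $LR^2/\varepsilon$, and this remains true until its horizon is, up to a logarithmic factor, as long as the entire run of that method.
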